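# How fast can partially-specified equilibrium be learned?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Lehrer and Solan showed that, under imperfect monitoring, conditional regret-free play approaches the set of partially-specified correlated equilibria. The best available rate, $t^{-1/3}$, comes from Perchet's regret bound. We find the optimal rate. A decentralized conditional regret-free rule attains, in every game, any rate of larger order than $\ln t\,\ln\ln t/t$, and no constant multiple of this rate can be guaranteed. More generally, we determine the sharp trade-off between the speed of convergence and the regret guaranteed against arbitrary opponents. If no regret guarantee is required, the threshold is $\ln t/t$. Under our rules the mixed actions themselves converge to a single exact equilibrium.

Journal of Economic Literature classification numbers: C72, C73, D81, D83

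Keywords: partially-specified equilibrium, conditional regret, imperfect monitoring, rate of convergence, iterated logarithm.

## 1 Introduction

A player who watches her opponents through noisy signals can identify their behavior only up to a set of possibilities. In a partially-specified equilibrium (Lehrer, 2012) every player maximizes her worst payoff over this set. In the correlated version, abbreviated PSCE, a mediator recommends mixed actions, and each recommendation must be optimal in this sense for the player who receives it.

Lehrer and Solan (2007) proved that such behavior can be learned. They constructed strategies whose conditional regret vanishes against every opponent. Their main theorem states that when all players use these strategies, the empirical distribution of play almost surely approaches the set of $\varepsilon$-PSCE. We ask how fast a process with these two properties can converge.

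To see the difficulty, think of matching pennies in which one player learns about her opponent only by paying for an inspection. Every inspection takes the play away from equilibrium, so fast convergence requires few inspections. But if inspections are few, the opponent can occasionally bias his coin for a long stretch without being noticed. Speed and safety thus compete for the same resource.

Our main result measures this competition. Let $r_t$ be the average regret that a player will tolerate against arbitrary opponents. She must then inspect about $\ln\ln T/r_T^2$ times between stages $T$ and $2T$. We show that these inspections are the only obstacle. One decentralized rule attains, in all games, any speed whose budget is of larger order than their total number. With a budget of the same order, there is a game in which even strategies tailored to it fail.

In particular, the threshold for conditional regret-free processes is $\ln t\,\ln\ln t/t$. A speed $t^{-\alpha}$ is compatible with regret $t^{-\beta}$, where $\beta\le\alpha$, exactly when $\alpha+2\beta<1$. The mode of convergence is also stronger than in the theorem of Lehrer and Solan: the stage mixed actions converge, and the limit is an exact equilibrium with no correlation.

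A player who follows our rule needs only her own decision problem and the stage number. She does not know how many opponents she has, who observes whom, or the others' payoffs and signals. On a sparse set of stages the players pass information by slightly perturbing their mixed actions. In the remaining stages each plays her current estimate of an equilibrium and tests it. The rule shows what is attainable, and we do not offer it as a behavioral heuristic or an efficient algorithm. Our bounds hold from a random, game-dependent stage, which may be very large.

The closest quantitative work is Perchet (2011), who reduced the expected internal regret under imperfect monitoring to $O(t^{-1/3})$. This is optimal against an adversary (Cesa-Bianchi, Lugosi and Stoltz, 2006), and to our knowledge no better speed was available for the $n$-player process. Mannor, Perchet and Stoltz (2014), Lehrer and Solan (2016) and Lattimore (2022) also study a single player facing an adversary. When exact expected payoffs are observed, nearly $1/t$ convergence in self-play is compatible with essentially optimal adversarial regret (Daskalakis, Deckelbaum and Kim, 2015; Anagnostides et al., 2022). Our lower bound shows that this fails under imperfect monitoring. Convergence of stage play to Nash equilibrium, when payoffs are observed, was studied by Foster and Young (2006) and Germano and Lugosi (2007).

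We borrow several ideas. Uncoupled play serves as communication in Hart and Mansour (2010) and Babichenko (2012), and messages travel along an observation graph in Renault and Tomala (1998). Playing an equilibrium until a test fails appears in Conitzer and Sandholm (2007). Our fallback strategy combines regret matching (Hart and Mas-Colell, 2000) with Perchet's reduction to finitely many mixed actions.

Section 2 defines the equilibrium notions. Section 3 describes the repeated interaction and states the results, which are proved in Section 4.

## 2 Partially-specified equilibrium

### 2.1 What the signals specify

A *decision problem* consists of finite sets $A,\Omega,S$ of actions, states and signals, a payoff function $u:A\times\Omega\to[-1,1]$, and a signalling function $s:A\times\Omega\to\Delta(S)$. The elements of each set are numbered $1,2,\dots$, and the functions are extended multilinearly.

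The *flag* of $y\in\Delta(\Omega)$ is $F(y)=(s(a,y))_{a\in A}\in\mathbb R^{A\times S}$. It is all that signals can reveal about $y$. The worst-case payoff of $x\in\Delta(A)$ and the maxmin level are
$$U(x,y)=\min\{u(x,y'):y'\in\Delta(\Omega),\ F(y')=F(y)\},\qquad V(y)=\max_xU(x,y).$$

### 2.2 The $n$-player game and its equilibria

A *game* assigns to each player $i$ a decision problem $(A_i,\Omega_i,S_i,u_i,s_i)$ and a map $\omega_i:A_{-i}\to\Omega_i$, which determines her state from the others' actions. In Lehrer and Solan (2007) this map is the identity. The signals of different players may be correlated given the action profile.

For a profile $x$ of mixed actions, let $y_i(x)$ be the law of $\omega_i(a_{-i})$. Let $d(x,x')$ be the largest total variation distance between $x_i$ and $x_i'$.

**Definition 1** *A profile $x$ is a* partially-specified equilibrium (PSE) *if $U_i(x_i,y_i(x))=V_i(y_i(x))$ for every $i$.*

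**Definition 2** *Let $Q$ be a finitely supported distribution over profiles of mixed actions, and let $\bar y_i=\mathbb E_Q[y_i(x)\mid x_i]$. The* gap *of $Q$ is*
$$\operatorname{gap}(Q)=\max_i\ \mathbb E_Q\big[V_i(\bar y_i)-U_i(x_i,\bar y_i)\big].$$

The gap vanishes exactly when $Q$ is a PSCE for the information structure given by the flags. This is the strategy-independent structure that the procedure of Lehrer and Solan yields. In their terminology, $\operatorname{gap}(Q)\le\varepsilon^2/n$ implies that $Q$ is an $\varepsilon$-PSCE, by Markov's inequality. Conversely, an $\varepsilon$-PSCE for this structure has gap at most $3\varepsilon$.

**Example 1 (Matching pennies with inspections)** Fix $\theta\in[-\frac12,\frac12]$ and $c\in(0,\frac12]$. In the game $G(\theta,c)$ the action sets are $A_1=\{-1,1\}$ and $A_2=\{-1,0,1\}$, and each player's state is the other's action. The payoffs are
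$$u_1=\tfrac12a_1(a_2-\theta),\qquad u_2=-a_1a_2-\mathbf 1_{\{a_2=0\}}.$$
Player 1 observes $a_2$. Player 2 observes a sign $\sigma\in\{-1,1\}$. Its mean is $ca_1$ if she plays $0$, which we call an *inspection*, and is zero otherwise. Each flag determines the opponent's mixed action, so $U_i=u_i$. In the unique equilibrium $a_1$ has mean $0$, $a_2$ has mean $\theta$, and there are no inspections. ■

## 3 Conditional regret and the speed of learning

### 3.1 The sequential decision problem

At stage $t$ the player chooses $x^t\in\Delta(A)$, using her past actions, her past signals and private randomization. Simultaneously nature, which may know everything that happened earlier, chooses $y^t\in\Delta(\Omega)$. An action and a state are drawn independently from $x^t$ and $y^t$. The player observes her action $a^t$ and her signal $\sigma^t$.

Let $I_x^t=\{\tau\le t:x^\tau=x\}$, and let $\bar y_x^t$ be the average of $y^\tau$ over this set. The *conditional regret* is
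$$R_t=\frac1t\sum_x|I_x^t|\,\big(V(\bar y_x^t)-U(x,\bar y_x^t)\big).$$

**Definition 3** *A strategy is* conditional regret-free *if $R_t\to0$ almost surely against every strategy of nature. It* guarantees regret $(r_t)$ *if, against every strategy of nature, almost surely $R_t\le r_t$ for all large $t$.*

The function $V$ is convex (Lemma 1 below) and $u\ge U$. Hence, however the mixed actions are grouped into cells, the shortfalls of the expected payoffs below the maxmin levels of the cells total at most $tR_t$. So our notion of conditional regret-freeness implies that of Lehrer and Solan (2007, Definition 10). With a single cell we get
$$tR_t\ \ge\ tV\Big(\frac1t\sum_{\tau\le t}y^\tau\Big)-\sum_{\tau\le t}u(x^\tau,y^\tau).\tag{1}$$

### 3.2 The repeated $n$-player game

A *rule* assigns a strategy to every decision problem. In a game, each player applies it to her own problem, without knowing $n$ or $\omega_i$. Let $x^t$ now be the profile of mixed actions at stage $t$, and let $Q_t$ be the empirical distribution of $x^1,\dots,x^t$. Then $\operatorname{gap}(Q_t)$ is the largest of the players' conditional regrets.

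**Definition 4** *A strategy profile* converges at speed $(\delta_t)$ *if almost surely $\operatorname{gap}(Q_t)\le\delta_t$ for all large $t$.*

We consider sequences that satisfy
$$0<\delta_t\le r_t\le\tfrac1{16},\qquad r_t\text{ is nonincreasing},\qquad \sqrt t\,r_t\text{ is nondecreasing}.\tag{2}$$
Only the tails matter, so it is enough that (2) holds for large $t$. For $j\ge0$, *block $j$* is the set of stages $2^j\le t<2^{j+1}$. Define
$$w_j=\frac{\ln(j+2)}{r_{2^j}^{\,2}},\qquad W_t=\sum_{j:\,2^j\le t}w_j .$$

**Theorem 1** *Assume (2).*

*(a) If $t\delta_t/W_t\to\infty$, there is a rule that guarantees regret $(r_t)$ in every decision problem and converges at speed $(\delta_t)$ in every game. Moreover, when all players follow it, $x^t$ converges almost surely to a PSE.*

*(b) If $t\delta_t/W_t$ is bounded, there is a two-player game in which no pair of strategies that guarantee regret $(r_t)$ converges at speed $(\delta_t)$.*

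The theorem decides every case in which $t\delta_t/W_t$ has a limit, finite or infinite.

**Corollary 1** *Let $B>0$ be any constant.*

1. *If $t\delta_t/(\ln t\,\ln\ln t)\to\infty$, some conditional regret-free rule converges at speed $(\delta_t)$ in every game. In some game, no conditional regret-free strategies converge at speed $B\ln t\,\ln\ln t/t$.*
2. *Let $0<\beta\le\min\{\alpha,\frac12\}$. A rule can guarantee regret $t^{-\beta}$ and converge at speed $t^{-\alpha}$ in every game if and only if $\alpha+2\beta<1$.*
3. *If $r_t/(\ln\ln t/t)^{1/3}\to\infty$, regret $(r_t)$ can be guaranteed in every decision problem. In some decision problem, regret $B(\ln\ln t/t)^{1/3}$ cannot be guaranteed.*

For the first claim, note that $W_t=O(r_t^{-2}\ln t\,\ln\ln t)$, and that this is the exact order when $r_t$ is constant. Apply (a) with $\min\{\delta_t,t^{-2/3}\}$ and with $r_t\to0$ slowly enough, and apply (b) with $r_t=\frac1{16}$.

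For the other two claims, $W_t$ has order $r_t^{-2}\ln\ln t$ when $r_t$ is $t^{-\beta}$ or $B(\ln\ln t/t)^{1/3}$, and $W_t$ decreases when the sequence $(r_t)$ is increased. In the third claim take $\delta_t=r_t$, after decreasing $r_t$ if necessary so that (2) holds. That claim is the sharp almost-sure form of Perchet's rate.

Our second result drops the regret guarantee. Call a process *uncoupled* if each player's strategy may depend on all the data of the game except the other players' payoff functions. Every rule defines an uncoupled process.

**Theorem 2** *Let $(\delta_t)$ be any positive sequence.*

*(a) If $t\delta_t/\ln t\to\infty$, there is a rule that converges at speed $(\delta_t)$ in every game, and under which $x^t$ converges almost surely to a PSE.*

*(b) Otherwise, for every uncoupled process there is a two-player game in which, almost surely, $\operatorname{gap}(Q_t)>\delta_t$ infinitely often.*

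Conditional regret-freeness therefore costs a factor of exactly $\ln\ln t$.

## 4 Proofs

Throughout, $K$ is a constant that depends only on the decision problem or the game. Its value may change from line to line.

### 4.1 Worst-case payoffs and equilibrium selection – preliminaries

If $x^t$ has full support, the player can form the estimate $\widehat F^t(a,\sigma)=\mathbf 1_{\{a^t=a,\ \sigma^t=\sigma\}}/x^t(a)$. Conditionally on the past and on the current mixed actions,
$$\mathbb E\widehat F^t=F(y^t),\qquad \mathbb E\|\widehat F^t\|_2^2=\sum_a\frac1{x^t(a)}.\tag{3}$$
For a set $I$ of stages write $F(I)=\sum_{\tau\in I}F(y^\tau)$ and $\widehat F(I)=\sum_{\tau\in I}\widehat F^\tau$.

The first lemma is a form of the known piecewise linearity of worst-case payoffs (Perchet, 2011; Lattimore, 2022).

**Lemma 1** *The function $U$ is Lipschitz, and is concave in $x$. There are finitely many pairs $(x_l,v_l)\in\Delta(A)\times\mathbb R^{A\times S}$ such that, for every $y$,*
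$$V(y)=\max_l\langle v_l,F(y)\rangle,\qquad U(x_l,y)\ge\langle v_l,F(y)\rangle .$$
*There is a function $\Gamma(x,\varphi)$ on $\Delta(A)\times\mathbb R^{A\times S}$, positively homogeneous and $K$-Lipschitz in $\varphi$, such that $\Gamma(x,F(y))=V(y)-U(x,y)$.*

**Proof.** A nonnegative vector $y'$ with $F(y')=F(y)$ automatically sums to one. Linear programming duality therefore gives
$$U(x,y)=\max\{\langle v,F(y)\rangle:\ \langle v,F(\omega)\rangle\le u(x,\omega)\ \ \forall\omega\}.$$
The maximum is attained on a minimal face of the feasible set. Such a face is an affine space obtained by turning some of the constraints into equalities. Its point of least norm is the image of $u(x,\cdot)$ under one of finitely many linear maps. We may thus add a constraint $\|v\|_\infty\le K$, independent of $x$ and $y$.

The feasible pairs $(x,v)$ now form a polytope $P$. Let $(x_l,v_l)$ be its vertices, and set
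$$\Gamma(x,\varphi)=\max_l\langle v_l,\varphi\rangle-\max_{v:(x,v)\in P}\langle v,\varphi\rangle.$$
The assertions about $y$ and $\varphi$ follow. Concavity and the Lipschitz property in $x$ follow from the definition of $U$. ■

In particular $tR_t=\sum_x\Gamma(x,F(I_x^t))$. If $x^*$ is a PSE, the Lipschitz function $V_i-U_i$ vanishes at $(x_i^*,y_i(x^*))$. Hence
$$t\operatorname{gap}(Q_t)\le K\sum_{\tau\le t}d(x^\tau,x^*).\tag{4}$$

The players will have to agree on an equilibrium, although some of them may never hear from the others. A *form* $\Sigma$ consists of an ordered set of players, their sets $A_i,\Omega_i,S_i$, and the maps $\omega_i$. The remaining data $\vartheta=(u_i,s_i)_i$ range over a polytope. Write $j\to i$ if $\omega_i$ depends on $a_j$. A set $P$ of players is *closed* if $j\to i$ and $i\in P$ imply $j\in P$. A closed set inherits a form $\Sigma|P$.

**Lemma 2** *There are semi-algebraic maps $e_\Sigma$ such that $e_\Sigma(\vartheta)$ is a PSE of $(\Sigma,\vartheta)$, and its restriction to every closed set $P$ is $e_{\Sigma|P}(\vartheta_P)$.*

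**Proof.** Treat the strongly connected components of the graph in an order in which arrows go forward. When a component is reached, the payoffs $U_i$ of its members depend only on their own mixed actions and on mixed actions already chosen. By Lemma 1 and Kakutani's theorem, the profiles of the component at which all its members best respond form a nonempty compact set. Choose its lexicographically least element.

This choice uses only the data of players from whom a path leads to the component, which gives the restriction property. The construction is a first-order formula over the reals, so $e_\Sigma$ is semi-algebraic by the Tarski–Seidenberg theorem. ■

The map $e_\Sigma$ may be discontinuous. It can still be evaluated from approximate data, by preferring the most degenerate explanation of those data. This is the idea behind Cover's (1973) test for the rationality of a mean.

**Lemma 3** *Let $f$ be a semi-algebraic map on a compact semi-algebraic set $\Theta\subset\mathbb R^D$. There are maps $f^m:\mathbb R^D\to f(\Theta)$ with the following property. For every $\vartheta\in\Theta$ there is $K_\vartheta$ such that, for all large $m$,*
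$$\|\hat\vartheta-\vartheta\|_\infty\le2^{-m}\quad\Longrightarrow\quad\|f^m(\hat\vartheta)-f(\vartheta)\|\le K_\vartheta2^{-m}.$$

**Proof.** We use two standard facts (van den Dries, 1998, Chapters 7 and 4). Every semi-algebraic $Z\subseteq\Theta$ has a finite partition into semi-algebraic $C^1$ submanifolds, on each of which $f$ is $C^1$. For a nonempty semi-algebraic set $M$, the closure of $\overline M\setminus M$ has smaller dimension than $M$.

Put $Z_0=\Theta$. Given $Z_l$, partition it as above, and let $Z_{l+1}$ be the closure of the union of the sets $\overline M\setminus M$ over its pieces. These closed sets decrease and are eventually empty. Near a point of $Z_l\setminus Z_{l+1}$ the set $Z_l$ coincides with a single piece, so $f|_{Z_l}$ is Lipschitz there.

Given $\hat\vartheta$, take the largest $l$ such that $Z_l$ meets the closed cube of radius $2^{-m}$ around $\hat\vartheta$. Let $f^m(\hat\vartheta)$ be the value of $f$ at a point of this intersection, or any value of $f$ if there is no such $l$. Suppose that $\vartheta\in Z_l\setminus Z_{l+1}$ lies in the cube. For large $m$ the cube misses $Z_{l+1}$. The chosen point then lies in $Z_l$, within $2^{1-m}$ of $\vartheta$. ■

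### 4.2 Learning an equilibrium on a sparse set of stages

**Proposition 1** *Let $M_t/\ln t\to\infty$. There is a deterministic set $C$ of stages with $|C\cap[1,t]|=o(M_t)$, and there are instructions with the following properties.*

*They use only the player's own decision problem and observations. They prescribe her mixed action at every stage of $C$, and a* target *$z_i^t\in\Delta(A_i)$ that is fixed at the start of each block for the whole block.*

*If all players of a game follow them, then, whatever is played outside $C$, almost surely there is a PSE $x^*$ such that $d(z^t,x^*)\le1/t$ for all large $t$, and $x^t\to x^*$ along $C$.*

**Proof.** We fix a calendar (Step 1) and show that small perturbations simulate the play of arbitrary pure actions (Step 2). The players use the simulation to find whom they observe (Step 3), to relay their data (Step 4), and to compute targets (Step 5).

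The initial target is uniform. Whenever an instruction cannot be carried out, the player uses virtual action 1 or keeps her old target, as appropriate. The instructions are thus defined after every history.

**Step 1: The calendar.**
*Epoch* $k\ge1$ consists of the stages $2^{2^k}\le t<2^{2^{k+1}}$, and is a union of blocks. Targets change only between epochs. Let $p_k\ge2$ be nondecreasing integers that tend to infinity. Epoch $k$ opens with $2^kp_k$ *rounds*. A round consists of $p_k^{4p_k}$ *cycles* of $p_k$ stages each. These stages form $C$. For $t$ in epoch $k$,
$$|C\cap[1,t]|\le 2p_k^{4p_k+2}\log_2t.$$
Let $p_k$ grow so slowly that this is $o(M_t)$ and that the rounds fit into all late epochs. Epochs into which they do not fit have no rounds.

**Step 2: Virtual actions.**
Write $p=p_k$, and let $\tilde z_i$ be the mixture of the target, with weight $1-1/p$, and the uniform distribution. Before each round, player $i$ picks a *virtual action* $c_i\in A_i$. At the $l$-th stage of each cycle of the round she plays
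$$(1-\lambda_l)\tilde z_i+\lambda_lc_i,\qquad\lambda_l=l/p^2 .$$
This is within $2/p$ of her target, and it gives each action probability at least $1/(2p|A_i|)$.

Her flag at the profile $(1-\lambda)\tilde z+\lambda c$ is a polynomial in $\lambda$ of degree at most $n-1$. Its value at $\lambda=1$ is $F_i(\omega_i(c_{-i}))$. Once $p\ge n$, Lagrange's formula expresses this value through the values at $\lambda_1,\dots,\lambda_p$, with coefficients
$$\prod_{l'\ne l}\frac{1-\lambda_{l'}}{\lambda_l-\lambda_{l'}},$$
each at most $p^{2p-2}$ in absolute value. The player applies these coefficients to her estimates $\widehat F^t$ and averages over the cycles. By (3) and the orthogonality of martingale differences, the mean squared error is at most
$$p^{-4p}\cdot p\cdot p^{4p-4}\cdot2p|A_i|^2=2|A_i|^2/p^2 .$$

She then finds the nearest of the finitely many flags $F_i(\omega)$. Her *reading* is the first state that has this flag. Let $\bar\omega_i(c_{-i})$ be the first state with the same flag as $\omega_i(c_{-i})$. By Chebyshev's inequality, in all late epochs,
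$$\mathbb P\big(\text{the reading differs from }\bar\omega_i(c_{-i})\ \big|\ \text{the play before the round}\big)\le2^{-9}.\tag{5}$$
Replacing $\omega_i$ by $\bar\omega_i$ changes no flag, so it leaves the set of PSE unchanged. From now on the arrows $j\to i$ refer to the maps $\bar\omega_i$.

**Step 3: Finding the neighbors.**
Set $m=m_k=2^{k+2}+k$. Let $\nu=\nu_k$ be integers that tend to infinity at a rate fixed in Step 4. At the start of play each player draws a uniform label $\xi_i\in(0,1]$. Her *name* in epoch $k$ is $\lceil\nu\xi_i\rceil$. Condition on the labels, which are almost surely distinct. In late epochs the names are distinct and ordered as the labels, and all the sets $A_i,\Omega_i,S_i$ have at most $\nu$ elements. We consider only such epochs.

A *sweep* is a sequence of $\nu^\nu$ rounds, indexed by $b\in\{1,\dots,\nu\}^\nu$. In round $b$ the player named $q$ uses the virtual action $\min\{b_q,|A_i|\}$. The epoch starts with $m$ sweeps. Player $i$ records her most frequent reading $\psi_i(b)$ for each $b$. By (5), a given entry is wrong with probability at most $2^m2^{-9m/2}\le2^{-m}$.

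If no entry is wrong, the table $\psi_i$ describes $\bar\omega_i$. It depends on the coordinate $q$ exactly when $q$ is the name of a player $j$ with $j\to i$.

**Step 4: Relaying the data.**
The *file* of player $i$ contains her name, the sizes of her three sets, the table $\psi_i$, and the entries of $u_i$ and $s_i$ rounded to multiples of $2^{-m}$. A *folder* contains at most one file for each name. In a fixed format it takes $\ell=\kappa(\nu)m$ bits, where the integer $\kappa(\nu)\ge1$ depends only on $\nu$. Initially each player's folder contains her own file.

Fix $2^\ell$ codewords in $\{0,1\}^{8\ell}$ at mutual Hamming distances greater than $2\ell$. They can be chosen greedily, because by Hoeffding's inequality a ball of radius $2\ell$ contains at most a fraction $e^{-\ell}$ of all words.

A *broadcast by name $q$* takes $8\ell$ sweeps, one for each bit of the codeword of that player's folder. If the bit is 1, she acts as in Step 3. If it is 0, she uses virtual action 1 throughout the sweep. All other players act as in Step 3.

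A player $i$ whose table depends on $q$ selects an index $b$ such that $\psi_i(b)$ changes when $b_q$ is replaced by 1. In each sweep she notes the bit 1 if her reading in round $b$ is $\psi_i(b)$, and 0 otherwise. She decodes to the nearest codeword and adds the files with new names to her folder. If the tables are right, a decoding error requires at least $\ell$ wrong readings. By (5) this has probability at most $2^{8\ell}2^{-9\ell}\le2^{-m}$.

The names $1,\dots,\nu$ broadcast in turn, and this is repeated $\nu$ times. Steps 3 and 4 together take $\nu^\nu(1+8\nu^2\kappa(\nu))m$ rounds, while at least $p_km/5$ rounds are available. Let $\nu_k\to\infty$ so slowly that, for large $k$, the rounds suffice and $\nu_k^{\nu_k}\le k$. In spare rounds everyone uses virtual action 1.

The probability of an error in a table or in a decoding during epoch $k$ is at most $n(\nu^\nu+\nu^2)2^{-m_k}$. This is summable, so almost surely all late epochs are free of such errors.

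**Step 5: The targets.**
Let $\Sigma$ be the form with the maps $\bar\omega_i$ and with the players ordered by their labels. Let $x^*=e_\Sigma(\vartheta)$, where $\vartheta$ lists the true payoff and signalling functions. Let $P_i$ be the closed set consisting of $i$ and all players from whom a path leads to $i$.

At the end of a late epoch, the folder of $i$ contains exactly the files of $P_i$. These determine $\Sigma|P_i$, and give a vector $\hat\vartheta$ within $2^{-m}$ of $\vartheta_{P_i}$. Her target for epoch $k+1$ is her own component of $(e_{\Sigma|P_i})^m(\hat\vartheta)$. By Lemmas 2 and 3, it is within $K2^{-m_k}$ of $x_i^*$.

Every stage of epoch $k+1$ satisfies $t<2^{2^{k+2}}$, so $K2^{-m_k}\le K2^{-k}/t\le1/t$ for large $k$. Finally, $d(x^t,z^t)\le2/p_k$ at the stages of $C$ in epoch $k$, and this tends to zero. ■

### 4.3 The proof of Theorem 1(a).

We define the rule (Step 1) and bound its estimation errors (Step 2). We then bound its regret against nature (Step 3), and show that when everyone follows it, the test eventually stops failing (Step 4).

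**Step 1: The rule.**
Since $W_t\ge\ln t$, Proposition 1 applies with $M_t=t\delta_t$. On $C$ the player follows its instructions. Choose $L_j\ge1$ increasing to infinity so slowly that
$$L_j^7W_t=o(t\delta_t)\quad\text{as }t\to\infty,\text{ where }j\text{ is the block of }t.\tag{6}$$
In block $j$ write $T=2^j$ and $L=L_j$, and set
$$\gamma=\min\{1,L^5w_j/T\},\qquad\rho=Tr_T/L^2 .$$
By (6) and $\delta_T\le r_T$, for all large $j$,
$$1\le T\gamma=L^5w_j\le\rho\le T/L^2,\qquad \gamma\rho^2/T=L\ln(j+2).\tag{7}$$

At the stages of the block outside $C$, the player uses as *base actions* her target $z$ and the mixed actions $x_l$ of Lemma 1. To use a base action $x$ means to play $(1-\gamma)x+\gamma e$. Here $e\in\Delta(A)$ gives each action probability at least $1/(2|A|)$, and is fixed for this base action and this block. She chooses the vectors $e$ so that the resulting mixed actions are distinct across all base actions and blocks. This is possible if $|A|\ge2$. If $|A|=1$, her regret is always zero.

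She starts each block in *trusting mode*, where she uses $z$. After each trusting stage she tests whether
$$\Gamma(z,\widehat F(I))\le L\rho,\tag{8}$$
where $I$ is the set of trusting stages of the block so far. If (8) fails, she moves to *defensive mode* until the block ends.

At a defensive stage $\tau$ she draws an index $l^\tau$ from a distribution $\mu^\tau$ and uses $x_{l^\tau}$. She then computes the matrix
$$D^\tau(l,l')=\mu^\tau(l)\,\langle v_{l'}-v_l,\widehat F^\tau\rangle .$$
Let $H$ be the sum of these matrices over the earlier defensive stages of the block, and let $H^+$ be its entrywise positive part. She takes $\mu^\tau$ to be an invariant distribution for the transition rates $H^+$:
$$\sum_{l'}\mu^\tau(l')H^+(l',l)=\mu^\tau(l)\sum_{l'}H^+(l,l')\qquad\forall l.\tag{9}$$

**Step 2: The estimation errors.**
Consider the following martingale differences in block $j$:

- the coordinates of $\widehat F^\tau-F(y^\tau)$, over the stages outside $C$;
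- the variables $D^\tau(l,l')-\mathbf 1_{\{l^\tau=l\}}\langle v_{l'}-v_l,F(y^\tau)\rangle$, over the defensive stages.

Their absolute values are at most $K/\gamma$, and by (3) so are their conditional variances.

Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever reaches absolute value $\rho$ with probability at most $2\exp(-\rho^2/(2v+2b\rho))$. By (7), the bound here is at most
$$2\exp\big(-\gamma\rho^2/(4KT)\big)=2(j+2)^{-L_j/(4K)},$$
which is summable in $j$. So almost surely, in all late blocks, all partial sums of these differences are at most $\rho$ in absolute value. This holds against any strategy of nature, and for each player in a game. We work on this event.

**Step 3: The regret against nature.**
Fix a late block, truncated at an arbitrary stage. Let $I$ be its set of trusting stages. Inequality (8) holds for $I$ without its last stage. By Step 2 and the Lipschitz property of $\Gamma$,
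$$\Gamma(z,F(I))\le L\rho+K\rho.\tag{10}$$

At a defensive stage, (9) gives $\langle H^+,D^\tau\rangle=0$. Therefore
$$\|(H+D^\tau)^+\|_2^2\le\|H^++D^\tau\|_2^2=\|H^+\|_2^2+\|D^\tau\|_2^2 .$$
Moreover $\|D^\tau\|_2^2\le K\|\widehat F^\tau\|_1^2\le(K/\gamma)\|\widehat F^\tau\|_1$. The vectors $\widehat F^\tau$ are nonnegative, so by Step 2 their $\ell_1$-norms total at most $KT$ over the stages of the block outside $C$. Thus $\|H^+\|_2^2\le KT/\gamma$ throughout the block, and by (7) this is at most $\rho^2$ for large $j$.

Let $I_l$ be the set of defensive stages with $l^\tau=l$. By Lemma 1 and Step 2,
$$\Gamma(x_l,F(I_l))\le\max_{l'}\langle v_{l'}-v_l,F(I_l)\rangle\le2\rho.\tag{11}$$

Replacing the base actions by the mixed actions actually played adds at most $2T\gamma\le2\rho$ to the total of (10) and (11). A late block therefore contributes at most $L\rho+K\rho\le2Tr_T/L$.

Outside $C$, different blocks and base actions use different mixed actions. Also, each stage of $C$ changes $\sum_x\Gamma(x,F(I_x^t))$ by at most $K$. Hence, with a random $O(1)$ term for the early blocks,
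$$tR_t\le O(1)+K|C\cap[1,t]|+2\sum_{j:\,2^j\le t}\frac{2^jr_{2^j}}{L_j}.$$
By (2), the last sum is at most $\sqrt t\,r_t\sum_{2^j\le t}2^{j/2}/L_j=o(tr_t)$. The other terms are $o(t\delta_t)$. So $R_t\le r_t$ for all large $t$.

**Step 4: All players follow the rule.**
Let $x^*$ be given by Proposition 1, and consider a late block. Its targets satisfy $d(z,x^*)\le1/T\le\gamma$. As long as nobody has left trusting mode, $d(x^\tau,x^*)\le2\gamma$ at the stages outside $C$.

Since $V_i-U_i$ is Lipschitz and vanishes at the equilibrium, $\Gamma_i(z_i,F_i(I))\le KT\gamma\le K\rho$. By Step 2, the left-hand side of (8) is then at most $K\rho$, which is less than $L\rho$ for large $j$. So there is no first failure of the test in this block, and everyone stays in trusting mode.

As $\gamma\le L_j^{-2}\to0$, we obtain $x^t\to x^*$. By (4), (6) and (7), for $t$ in block $j$,
$$t\operatorname{gap}(Q_t)\le O(1)+K|C\cap[1,t]|+KL_j^5W_t=o(t\delta_t).\qquad■$$

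### 4.4 The proof of Theorem 1(b).

Fast convergence forces many blocks with few inspections (Step 1). We let nature imitate player 1, except for attacks in rare random blocks (Step 2). The attacks are too rare to change any almost-sure property of the imitated play (Step 3). Yet infinitely many of them succeed (Step 4), and each late success causes too much regret (Step 5).

We first record two inequalities for $G(\theta,c)$. Let $f^\tau$ and $q^\tau$ be the means of $a_1$ and $a_2$ under the mixed actions of stage $\tau$. Let $\pi^\tau$ be the probability of an inspection. Applying (1) to the two players gives, with sums over $\tau\le t$,
$$\Big|\sum(q^\tau-\theta)\Big|-\sum f^\tau(q^\tau-\theta)\le2t\operatorname{gap}(Q_t),\qquad\Big|\sum f^\tau\Big|+\sum(f^\tau q^\tau+\pi^\tau)\le t\operatorname{gap}(Q_t).\tag{12}$$
Adding them, we get
$$\Big|\sum(q^\tau-\theta)\Big|+(1-|\theta|)\Big|\sum f^\tau\Big|+\sum\pi^\tau\le3t\operatorname{gap}(Q_t).\tag{13}$$

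Now suppose that $t\delta_t\le BW_t$ for all $t$, where $B\ge1$. Then $\delta_t\to0$, because either $r_t\to0$ or $W_t=O(\ln t\,\ln\ln t)$. Take the game $G(0,c)$ with $c=10^{-3}B^{-1/2}$. Fix a pair of strategies that converges at speed $(\delta_t)$. We show that player 2's strategy does not guarantee regret $(r_t)$.

Call the sequence of private randomizations, actions and signals of both players the *record*, and let $\mathbb P$ be its law.

**Step 1: Quiet blocks.**
By (12) and (13), $\mathbb P$-almost surely, for all large $t$,
$$\Big|\sum_{\tau\le t}q^\tau\Big|,\quad\Big|\sum_{\tau\le t}f^\tau\Big|,\quad\Big|\sum_{\tau\le t}f^\tau q^\tau\Big|,\quad\sum_{\tau\le t}\pi^\tau\quad\text{are all at most }3t\delta_t.\tag{14}$$
By Lévy's extension of the Borel–Cantelli lemma, the number of inspections up to stage $t$ is at most $2\sum_{\tau\le t}\pi^\tau+O(1)$.

Let $n_j$ be the number of inspections in block $j$. It follows that the partial sums of $n_j-6Bw_j$ are bounded above. The weights $1/w_j$ are nonincreasing, so by summation by parts the partial sums of $n_j/w_j-6B$ are bounded above as well.

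Call block $j$ *quiet* if $n_j<12Bw_j$. The quiet blocks then have lower density at least $\frac12$. Let $\alpha_j$ be the $\mathbb P$-probability that block $j$ is quiet, given the record before it. By the strong law for bounded martingale differences, the averages of $\alpha_j$ have lower limit at least $\frac12$. Those of $\alpha_j^2$ therefore have lower limit at least $\frac14$, and so
$$\sum_j\frac{\alpha_j^2}{j+2}=\infty\qquad\mathbb P\text{-almost surely}.\tag{15}$$

**Step 2: The strategy of nature.**
Nature runs a copy of player 1's strategy, showing it its own simulated actions and the actions of player 2. It *attacks* block $j$ with probability $\varepsilon_j=(j+2)^{-3/4}$, independently of the past.

In an attacked block, as long as fewer than $12Bw_j$ inspections have been made in that block, nature replaces the simulated action by $+1$ with probability $h_j=16r_{2^j}$, independently at each stage. At all other times it plays the simulated action. Thus its mixed action has mean
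$$f^\tau+h^\tau(1-f^\tau),$$
where $h^\tau\in\{0,h_j\}$ is the current replacement probability and $f^\tau$ refers to the copy.

Let $\mathbb P'$ be the resulting probability. The record now contains the simulated play of player 1 and the actual play of player 2. It does not show the attacks or the replacements.

**Step 3: The attacks cannot be detected.**
Given the past, the record of an attacked block $j$ has a density $\Lambda_j$ with respect to its conditional law under $\mathbb P$. This density has one factor $1+\zeta$ for each inspection made while replacements are active, where
$$\zeta=\frac{ch_j\sigma(1-a_1)}{1+c\sigma a_1}$$
and $a_1$ is the simulated action. There are at most $12Bw_j+1\le13Bw_j$ such factors.

Under $\mathbb P$, given the past and the current actions, $\zeta$ has mean zero and $|\zeta|\le4ch_j\le\frac12$. So $(1+\zeta)^2$ and $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ both have conditional mean at most $1+32c^2h_j^2$. Dividing each of these factors by this bound makes the two running products supermartingales. Hence, conditionally on the past,
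$$\mathbb E\Lambda_j^2,\ \ \mathbb E\Lambda_j^{-1}\ \le\ \exp\big(32c^2h_j^2\cdot13Bw_j\big)\le(j+2)^{1/4}.\tag{16}$$
The last inequality uses $h_j^2w_j=256\ln(j+2)$ and $Bc^2=10^{-6}$.

Without conditioning on the attack, the density of the record of block $j$ is $1-\varepsilon_j+\varepsilon_j\Lambda_j$. Its conditional second moment is at most $1+(j+2)^{-5/4}$. The products of these densities thus form an $L^2$-bounded martingale. So the law of the whole record under $\mathbb P'$ is absolutely continuous with respect to $\mathbb P$. In particular, (14) and (15) hold $\mathbb P'$-almost surely.

**Step 4: Infinitely many attacks succeed.**
Conditionally on the past, the Cauchy–Schwarz inequality gives
$$\alpha_j^2\le\mathbb E[\Lambda_j\mathbf 1_{\text{quiet}}]\cdot\mathbb E\Lambda_j^{-1}.$$
By (16), the conditional $\mathbb P'$-probability that block $j$ is both attacked and quiet is
$$\varepsilon_j\,\mathbb E[\Lambda_j\mathbf 1_{\text{quiet}}]\ge\frac{\alpha_j^2}{j+2}.$$
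By (15) and Lévy's extension of the Borel–Cantelli lemma, $\mathbb P'$-almost surely infinitely many blocks are attacked and quiet. In such a block $h^\tau=h_j$ at every stage.

**Step 5: The regret.**
Let $j$ be a late block of this kind, let $T=2^j$, and let $t=2T-1$. Use (1), bounding $V$ from below by the payoff of the action $-1$:
$$tR_t\ge\sum_{\tau\le t}(1+q^\tau)f^\tau+\sum_{\tau\le t}h^\tau(1+q^\tau)(1-f^\tau).$$
By (14), the first sum is at least $-6t\delta_t\ge-12Tr_T$. All terms of the second sum are nonnegative. By (14) and $\delta_t\to0$, those of block $j$ total $h_jT(1-o(1))$. Therefore
$$tR_t\ge(4-o(1))\,Tr_T>tr_t .$$
Thus $R_t>r_t$ infinitely often, $\mathbb P'$-almost surely. ■

### 4.5 The proof of Theorem 2.

For (a), apply Proposition 1 with $M_t=t\delta_t$, and let each player play her target outside $C$. Then $x^t\to x^*$, and by (4),
$$t\operatorname{gap}(Q_t)\le O(1)+K|C\cap[1,t]|+K\ln t=o(t\delta_t).$$

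For (b), the idea is that player 2 must learn about $\ln t$ bits of $\theta$, and can do so only by inspecting. There are $B\ge1$ and an infinite set $\mathcal T$ of stages on which $t\delta_t\le B\ln t$. Put $c=(6B)^{-1/2}$. An uncoupled process gives player 2 the same strategy in all the games $G(\theta,c)$.

Let $\mathbb P_\theta$ be the law of play in $G(\theta,c)$. Let $\mathbb P_\theta^0$ be the law under the same strategies when all of player 2's signals are replaced by independent fair signs. Under $\mathbb P^0_\theta$, the law $\chi_t$ of $\bar q^t=\frac1t\sum_{\tau\le t}q^\tau$ does not depend on $\theta$.

On the first $t$ stages, the density of $\mathbb P_\theta$ with respect to $\mathbb P_\theta^0$ is
$$\Lambda^t=\prod_{\tau\le t}\big(1+c\,\sigma^\tau a_1^\tau\mathbf 1_{\{a_2^\tau=0\}}\big).$$
Under $\mathbb P_\theta^0$, given the past and the current mixed actions, the factor of stage $\tau$ has second moment $1+c^2\pi^\tau$. So $(\Lambda^t)^2\exp(-c^2\sum_{\tau\le t}\pi^\tau)$ has expectation at most 1.

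Let $t\in\mathcal T$, and let $E_t$ be the event that $\operatorname{gap}(Q_t)\le\delta_t$. On $E_t$, inequality (13) gives $|\bar q^t-\theta|\le3\delta_t$ and $c^2\sum_{\tau\le t}\pi^\tau\le\frac12\ln t$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\theta(E_t)^2\le\mathbb E^0_\theta\big[(\Lambda^t)^2\mathbf 1_{E_t}\big]\,\mathbb P_\theta^0(E_t)\le\sqrt t\ \chi_t\big([\theta-3\delta_t,\theta+3\delta_t]\big).$$
The integral of the right-hand side over $\theta$ is at most $6\delta_t\sqrt t$, which tends to zero along $\mathcal T$. By Fatou's lemma, there is a $\theta$ for which the right-hand side has lower limit zero along $\mathcal T$. For this $\theta$ we have $\liminf_t\mathbb P_\theta(E_t)=0$. The probability that $E_t$ holds for all large $t$ is therefore zero. ■
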